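# Optimising with few relevant variables: a short proof of the codimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Teytaud showed that comparisons minimise a sphere function with $m$ relevant variables out of $d$ at cost $\Theta(m\log(1/\varepsilon))$, for small precision $\varepsilon$ and known $m$. For rotated variables, their upper bound has a second logarithmic factor. We give a short, self-contained proof that covers all rotations and does not need $m$ as input. With queries and output allowed in $\mathbb R^d$, a random line search comes within $\varepsilon\le\sqrt d/2$ of the set of optima after at most $60\,m\log_2(\sqrt d/\varepsilon)$ comparisons in expectation. A counting argument shows that this order is optimal when $\varepsilon/\sqrt d$ is small. The rate can also be derived from drift analyses of the (1+1) evolution strategy; our proof replaces these by a telescoping sum. For unrotated variables, bisection gives the bound deterministically and inside the unit cube.

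## 1 Introduction

An objective function may have many variables and still vary in only a few directions. Its set of optima then has a small codimension $m$. Berthier and Teytaud [1] proved that, on sphere functions, $m$ governs the number of comparisons needed for optimisation. Their result consists of three theorems:

- a lower bound $\Omega(m\log(1/\varepsilon))$;
- an upper bound $m\,\tilde O(\log^2(1/\varepsilon))$ for all rotations;
- an upper bound $O(m\log(1/\varepsilon))$ for permutations of coordinates, with $m$ known and $\varepsilon$ small.

They conjectured that the last bound extends to rotations and to unknown $m$. We prove all three theorems from scratch, under the same numbers. Our Theorem 2 also gives both conjectured extensions, with unconstrained queries.

**Notations.** Let $1\le m\le d$ and $D=(0,1)^d$. The family $F_{m,d}$ consists of the functions
$$f(x)=\sum_{i=1}^m\big(R(x-x^*)\big)_i^2=\|M(x-x^*)\|^2,$$
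where $x^*\in D$, $R$ is a rotation of $\mathbb R^d$, and $M$ consists of the first $m$ rows of $R$. The subfamily $F'_{m,d}$ consists of the functions $\sum_{i\in S}(x_i-x_i^*)^2$ with $|S|=m$. It covers the case where $R$ permutes the coordinates. A comparison of two points reveals which has the smaller value, or that they tie.

**Precision and domain.** The distance from $x$ to the set of optima $x^*+\ker M$ is $\sqrt{f(x)}$. We say that $x$ *has precision* $\varepsilon$ if this distance is at most $\varepsilon$. The condition $\|x-x^*\|\le\varepsilon$ of [1] must be read in this way when $m<d$, since all optima define the same function.

In Theorem 2, the queries and the output range over $\mathbb R^d$. This is also the setting of the algorithm of [3], which [1] uses for rotations. In Theorem 3, they stay in $D$. Both algorithms keep a current point, which they return when the budget runs out.

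**The idea.** A rough line search in a random direction multiplies $f$ by $1-\Omega(1/m)$ on average. The only difficulty is the cost of finding the step size. The right step size is the current distance to the optima, divided by $m$, times a random factor whose logarithm is $O(1)$ on average. We therefore start each search from the previous step size. The changes in the logarithm of the distance telescope, and the random factors cost $O(1)$ per round.

## 2 Theoretical analysis: the number of comparisons as a function of the codimension

We begin with earlier work, and then turn to the lower bound (Section 2.1) and the upper bounds (Section 2.2).

The proofs in [1] use the bounds of Fournier and Teytaud [2] and of Jamieson, Nowak and Recht [3] as black boxes. For permutations, they run a portfolio of $\binom dm$ optimisers. Golovin et al. [4] treat more general functions of latent dimension $m$, at the price of an extra factor $\log d$.

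The shortest earlier route we know to the sharp rate under rotations goes through the (1+1) evolution strategy. Following Jägersküpper [5], Akimoto, Auger and Glasmachers [6] proved that its hitting time on the sphere is linear in the dimension and in $\log(1/\varepsilon)$. He [7] recently obtained such a bound for smooth Polyak–Łojasiewicz functions. These results transfer to $F_{m,d}$ because a Gaussian mutation projects to a Gaussian mutation; see [1, 4, 8] for this observation.

The rate is thus not new, and our contribution is the proof. The analyses [6, 7] build a potential that penalises badly adapted step sizes, estimate success probabilities, and check a drift condition in three regimes of the step size. Because we are free to choose the algorithm, we need none of these steps.

Several of our ingredients are known:

- The counting in Theorem 1 is the argument of [2].
- The contraction of random line search is that of Random Pursuit [9].
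- Geometric line searches started from the previous step size appear in [10, 11]. The closest is that of Fridovich-Keil and Recht [10], who bound the cost of each search by a worst-case ratio of scales.
- Telescoping the cost of step-size adjustments is a device familiar from Nesterov [12].
- The estimate of the number of rounds is the usual multiplicative drift bound [13].

What we add is the average-case count in Steps 3 and 4 of Theorem 2. No result from these papers is assumed.

### 2.1 Lower bound

**Theorem 1.** *Let $0\le\delta<1$, $\varepsilon>0$ and $c=\log_3\frac1{1-\delta}$. Suppose that an algorithm makes at most $n$ comparisons and, for every $f\in F_{m,d}$, outputs a point of precision $\varepsilon$ with probability at least $1-\delta$. Then*
$$\text{(a)}\quad n\ge m\log_3\frac1\varepsilon-3-c,\qquad\qquad\text{(b)}\quad n\ge m\log_3\frac{\sqrt d}{6\varepsilon}-c .$$
*In particular, if $n\ge1$, then $n\ge m\log_3(1/\varepsilon)/(4+c)$. Bound (a) only requires success on $F'_{m,d}$.*

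**Proof.** Take $m$ disjoint blocks of $b$ coordinates. Let the rows of $M$ be their indicator vectors divided by $\sqrt b$. Draw $y$ uniformly from $(0,1)^m$, and let $x^*$ equal $y_i$ on block $i$ and $1/2$ outside the blocks. Then $f(x)=b\|\bar x-y\|^2$, where $\bar x$ is the vector of block averages of $x$.

Once its random seed is fixed, the algorithm has at most $3^n$ possible outputs. Each has precision $\varepsilon$ only for $y$ in a ball of radius $\varepsilon/\sqrt b$. Averaging over the seed gives
$$1-\delta\le 3^n\,V_m\,(\varepsilon/\sqrt b)^m,$$
where $V_m$ is the volume of the unit ball of $\mathbb R^m$. For every $\lambda>0$, we have $e^{-\lambda}V_m\le\int e^{-\lambda\|z\|^2}dz=(\pi/\lambda)^{m/2}$.

For (a), take $b=1$ and $\lambda=\pi$, and use $e^\pi<27$. For (b), take $b=\lfloor d/m\rfloor\ge d/(2m)$ and $\lambda=m/2$, and use $4\pi e<36$. ∎

**Remarks.** The condition $n\ge1$ only excludes precisions so coarse that a blind guess succeeds. By (a), it holds whenever $\varepsilon<(1-\delta)/27$.

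By (b), no upper bound on $F_{m,d}$ can depend on $m,\varepsilon,\delta$ alone. Theorem 2 of [1] displays no dependence on $d$, so it must be read either for $\varepsilon$ small in terms of $d$, or with logarithms of $d$ absorbed in $\tilde O$. The next theorem implies both readings.

### 2.2 Upper bound

**Algorithm A.** Start from $x_1=(\frac12,\dots,\frac12)$ and $s_0=\sqrt d$. Round $k=1,2,\dots$ is as follows.

1. Draw a fresh standard Gaussian vector $u\in\mathbb R^d$. If $f(x_k-u)<f(x_k+u)$, replace $u$ by $-u$.
2. Say that $s>0$ *passes* if $f(x_k+2su)<f(x_k)$. If $s_{k-1}$ passes, double it until it fails. Otherwise, halve it until it passes. Let $s_k$ be the last value that passed.
3. Set $x_{k+1}=x_k+s_ku$.

The algorithm uses none of $m$, $\varepsilon$ and $\delta$.

**Theorem 2.** *Let $f\in F_{m,d}$, $0<\varepsilon\le\sqrt d/2$ and $L=\log_2(\sqrt d/\varepsilon)$. Algorithm A, whose points range over $\mathbb R^d$, reaches precision $\varepsilon$ after at most $60\,mL$ comparisons in expectation. For $0<\delta<1$, its output after $n\ge60\,mL/\delta$ comparisons has precision $\varepsilon$ with probability at least $1-\delta$.*

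**Remarks.** If $\varepsilon>\sqrt d/2$, the starting point already has precision $\varepsilon$. If $\varepsilon\le1/\sqrt d$, a budget of $(120/\delta)\,m\log_2(1/\varepsilon)$ suffices, which is the bound conjectured in [1].

If $\varepsilon\le\big(\frac{1-\delta}6\big)^2\sqrt d$, Theorem 1(b) gives $n\ge\frac m2\log_3(\sqrt d/\varepsilon)$. In this range the complexity is therefore $\Theta(m\log(\sqrt d/\varepsilon))$, with constants depending on $\delta$ only.

**Proof.** Put $r_k=\sqrt{f(x_k)}$ for $k\ge1$. Then $r_1\le\sqrt d/2$, and we may assume $r_1>\varepsilon$.

*Step 1: one round.* Condition on the rounds before round $k$, and suppose $r_k>0$. The rows of $M$ are orthonormal, so for the vector $u$ as drawn, $Mu$ is standard Gaussian in $\mathbb R^m$. Take an orthonormal basis whose first vector is $M(x_k-x^*)/r_k$. The coordinates $g_1,\dots,g_m$ of $Mu$ in this basis are independent standard Gaussians. Put
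$$q=g_1^2+\dots+g_m^2,\qquad t=r_k|g_1|/q .$$
Almost surely $0<t<\infty$. After the choice of sign,
$$f(x_k+su)=r_k^2-2sr_k|g_1|+s^2q=r_k^2-qs(2t-s).$$
Hence $s$ passes exactly when $s<t$. The round therefore ends with $t/2\le s_k<t$, after at most
$$3+|\log_2(s_k/s_{k-1})|\tag{1}$$
comparisons. Since $\frac34t^2\le s_k(2t-s_k)<t^2$ and $qt^2=r_k^2g_1^2/q\le r_k^2$, we get
$$0<r_{k+1}^2\le r_k^2\Big(1-\frac34\,\frac{g_1^2}{q}\Big).\tag{2}$$
In particular, all the $r_k$ are positive and they decrease.

*Step 2: the number of rounds.* By symmetry, $\mathbb E[g_1^2/q]=1/m$. So (2) and Markov's inequality give
$$\Pr(r_{j+1}>\varepsilon)\le 4^{L-1}\Big(1-\frac3{4m}\Big)^{j}\qquad(j\ge0).$$
The right-hand side is at most $1$ at $j=\lceil2m(L-1)\rceil$, because $e^{3/2}>4$. Let $T$ be the number of $k\ge1$ with $r_k>\varepsilon$, which is the number of rounds needed. Bound the earlier probabilities by $1$ and sum the geometric tail. As $L\ge1$,
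$$\mathbb E\,T\le\lceil2m(L-1)\rceil+\frac{4m}3\le3mL.\tag{3}$$

*Step 3: the step size stays near $r_k/m$.* Put $a_k=|\log_2(ms_k/r_k)|$. By Step 1,
$$a_k\le1+\tfrac12\,|\log_2g_1^2|+|\log_2(q/m)| .$$
We have $|\ln z|\le z-\ln z$ for all $z>0$. By concavity, $\ln(q/m)\ge\frac1m\sum_i\ln g_i^2$. Therefore
$$\mathbb E\,|\ln(q/m)|\le1+\mathbb E[-\ln g_1^2]\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1(-\ln z^2)\,dz=1+\frac4{\sqrt{2\pi}}<3 .$$
The case $m=1$ of this estimate gives $\mathbb E\,|\ln g_1^2|<3$. Thus
$$\mathbb E[a_k\mid\text{earlier rounds}]\le1+\frac{4.5}{\ln2}<8.\tag{4}$$

*Step 4: the budget.* Set $r_0=\sqrt d$, so that the formula for $a_k$ gives $a_0=\log_2m$. For $k\ge1$, the triangle inequality and $r_k\le r_{k-1}$ give
$$|\log_2(s_k/s_{k-1})|\le a_k+a_{k-1}+\log_2(r_{k-1}/r_k).$$
Summed over $k\le T$, the last terms telescope to $\log_2(r_0/r_T)<L$. By (1), the number $C$ of comparisons in the first $T$ rounds satisfies
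$$C\le3T+2\sum_{k=1}^Ta_k+\log_2m+L .$$
The event $\{k\le T\}=\{r_k>\varepsilon\}$ is decided before round $k$, so (4) gives $\mathbb E\sum_{k\le T}a_k\le8\,\mathbb E\,T$. With (3),
$$\mathbb E\,C\le19\cdot3mL+\log_2m+L\le60\,mL .$$
The distance never increases, so the last claim of the theorem follows from Markov's inequality. ∎

For permutations of coordinates, one can also avoid randomness and stay in $D$.

**Theorem 3.** *There is a deterministic algorithm, using only points of $D$ and not given $m$, with the following property. For every $f\in F'_{m,d}$ and $0<\varepsilon\le1/2$, its current point has precision $\varepsilon$ after at most $d+m\log_2(\sqrt m/\varepsilon)$ comparisons. For $\varepsilon\le2^{-d}$, this is at most $3m\log_2(1/\varepsilon)$.*

**Proof.** Start at the centre $x$ of $D$, with all coordinates active. In round $k\ge1$, put $h=2^{-k-1}$. For each active $i$ in turn, compare $x+he_i$ with $x-he_i$. Move to the better point, or deactivate $i$ if they tie. All points lie in $D$, since $\frac14+\dots+2^{-k-1}<\frac12$.

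The difference of the two values is $0$ for $i\notin S$, and $4h(x_i-x_i^*)$ for $i\in S$. So each useless coordinate costs one comparison. A relevant coordinate is either already exact or moves by $h$ towards $x_i^*$. By induction, $|x_i-x_i^*|\le2^{-k-1}$ for all $i\in S$ from the end of round $k$ onwards.

Precision $\varepsilon$ is therefore reached after $k=\lceil\log_2(\sqrt m/(2\varepsilon))\rceil$ rounds, at a cost of at most $d-m+mk$. If $\varepsilon\le2^{-d}$, both $d$ and $\log_2\sqrt m$ are at most $\log_2(1/\varepsilon)$. ∎

## 3 Invariances and the role of the domain

**Invariances.** Both algorithms use only comparisons, so their bounds persist when $f$ is composed with a strictly increasing function.

The proof of Theorem 2 uses $d$ only through the initial scale. If $s_0=\rho$ and the starting point is within $\rho/2$ of the set of optima, the same proof applies with $\rho$ in place of $\sqrt d$. In that case the bound does not depend on the number of useless variables.

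**The domain.** Theorem 2 would be false if the output had to lie in $D$. Take $m=1$, $d\ge2$ and $\sigma\in\{\pm1\}^d$, and put
$$M=\sigma^{\mathsf T}/\sqrt d,\qquad x_i^*=\tfrac12+\sigma_i\big(\tfrac12-\tfrac1{4d}\big).$$
If $x\in D$ has $\sigma_i(x_i-\frac12)\le0$ for some $i$, then $\sigma\cdot(x^*-x)\ge1/4$. So a point of $D$ with precision $1/(5\sqrt d)$ determines $\sigma$. Counting outputs as in Theorem 1 gives $3^n\ge(1-\delta)2^d$. Thus $\Omega(d)$ comparisons are needed for fixed $\delta$, whereas $O(\log d)$ suffice in $\mathbb R^d$.

## 4 Conclusion

On rotated sphere functions of codimension $m$, with unconstrained points and $\varepsilon/\sqrt d$ small, the comparison complexity is $\Theta(m\log(\sqrt d/\varepsilon))$ for a fixed failure probability. The algorithm attaining it does not need $m$. Its analysis uses one quadratic identity, one Gaussian logarithmic moment and one telescoping sum.

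**Further work.** (a) We have not optimised the constant $60$ or the factor $1/\delta$. (b) The proof uses the exact form of $f$ along a line and exact comparisons. It would be useful to know how much of it survives for other objectives or under noise.
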